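\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Short Proofs of the Competitive Ratio Bounds for Cache Updating Under Timestomping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source keeps a user fresh over $T$ time slots with $T_1$ direct updates and $T_2\geq T_1$ cache updates, while a timestomping adversary decides when the cached packet overwrites the packet of the user. For this system, Banerjee, Kaswan and Ulukus gave an upper bound on the competitive ratio of a deterministic policy with $T_1+1$ equal blocks, and a universal lower bound for large $T_1$. We prove both results by counting, from the fact that a packet has each age in only one time slot. For the lower bound, we let the adversary forward periodically with a random phase, and we need neither an optimal policy nor a recursion for the age. As in the original analysis, the source has no feedback and $x=\frac{T-T_1}{T_2+1}$ is an integer. For $T_1\geq48$, we show that every randomized policy has competitive ratio at least $\frac53-\frac{2}{x+2}$, which implies the original lower bound and strictly improves it for $x\geq2$. A separate short argument gives a lower bound of $\frac43-o(1)$ for a source with causal feedback, as $T_1$ and $T_2/T_1$ tend to infinity.
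\end{abstract}

\section{Introduction}
A cache lets a power constrained source reach a user more often than it could on its own. When the content changes over time, the benefit is measured by the age of information, i.e., the time elapsed since the packet at the user was generated \cite{survey}. The user can judge freshness only from timestamps. An adversary that rewrites the timestamps on the link from the cache can therefore suppress fresh packets, and can also make the user give up a fresh packet for a stale one.

Such timestomping attacks were studied for gossip networks in \cite{gossip}, and \cite{attacks} surveys the threats to age-based systems. Competitive analysis of age over adversarial channels appears in \cite{limits,maxage}. The work closest to ours is that of Banerjee, Kaswan and Ulukus \cite{bku}, who introduced the cache updating model considered here and obtained two results for it. We know of no other proof of either.

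The first result, \cite[Theorem~1]{bku}, bounds the competitive ratio of a deterministic policy. Its proof is brief, but rests on two extremal claims that are stated without proof, namely, that uniform spacing bounds the offline optimum under every attack, and that silence is the worst attack on the policy. The second result is a universal lower bound, and it takes up most of \cite{bku}. There, the adversary tosses a fair coin in every slot. Two exchange lemmas and a symmetry claim are used to identify the best deterministic policy, and nested recursions are then solved for the age of this policy and of an offline policy.

In this paper, we reprove both results without identifying an optimal policy or a worst attack. For the first, we keep the outline of \cite{bku} and replace the two extremal claims with direct estimates of a few lines each. The main simplification concerns the second. We let the adversary forward once every $P$ slots, with a random phase. A packet can give the user age $j$ only $j$ slots after it is sent, and the probability that it does so has a bound that does not depend on when it is sent. One sum therefore handles all policies together. In the setting of \cite{bku} (no feedback and integer $x=\frac{T-T_1}{T_2+1}$), this gives the lower bound $\frac53-\frac2{x+2}$ for $T_1\geq48$, which is never smaller than the large $T_1$ bound of \cite{bku}. Finally, we show that the bound of \cite{bku} also holds with causal feedback if both $T_1$ and $T_2/T_1$ are large.

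Several ingredients are borrowed. Lemma~\ref{lem:count} is the usual convexity estimate for age, see, e.g., the proof of \cite[Theorem~6]{kadota}, with slots grouped by packet instead of by delivery. Averaging over inputs is the easy direction of Yao's principle \cite{yao}, which is also used in \cite{limits,bku}. The idea of aligning the offline cache updates with the forwarding slots is from \cite{bku}. Random shifts, and pairs of inputs with a common prefix, are standard devices; see \cite{borodin} for background on online lower bounds.

\section{System Model and Problem Formulation}
We use the model of \cite{bku}, with the time slots numbered $1,\ldots,T$. In each slot, the source sends a new packet to the user (a direct update), sends one to the cache (a cache update), or stays idle. It may make at most $T_1$ direct updates and at most $T_2$ cache updates, where $1\leq T_1\leq T_2$ and $T_1+T_2<T$. We call the packet generated in slot $s$ packet $s$. The user and the cache store one packet each, and both start with packet $0$. In \cite{bku}, at most one direct update is allowed between two consecutive cache updates. All schedules that we construct obey this rule, and none of our lower bounds on age uses it. Our results thus hold with or without it.

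The adversary fixes a sequence $\sigma\in\{0,1\}^T$ in advance. If $\sigma(t)=1$, we call $t$ a forwarding slot. In such a slot, the cached packet, which may have arrived in the same slot, is stamped with the current time and replaces the packet of the user. If $\sigma(t)=0$, the user takes nothing from the cache. A direct update is always accepted, and has priority over a forwarded packet.

Let $u(t)$ be the packet that the user holds in slot $t$, by which we mean at the start of that slot. The age is $v(t)=t-u(t)\geq1$. For a source policy $\pi$, the total age and the average age are
\begin{align}
S^{\pi,\sigma}=\sum_{t=1}^{T}\mathbb{E}_{\pi}[v(t)],\qquad A^{\pi,\sigma}=\frac{S^{\pi,\sigma}}{T}.
\end{align}
With $o$ denoting the best schedule for a known $\sigma$, the competitive ratio of $\pi$ is
\begin{align}
c^{\pi}=\max_{\sigma}\frac{A^{\pi,\sigma}}{A^{o,\sigma}}=\max_{\sigma}\frac{S^{\pi,\sigma}}{S^{o,\sigma}}.
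\end{align}
As in the analysis of \cite{bku}, the source has no feedback: a deterministic policy is a fixed schedule of updates, and a randomized policy is a distribution over schedules. We lift this assumption in Section~\ref{sec:feedback}.

\section{Algorithms and Analysis}
We begin with an estimate that holds for every schedule and every adversarial sequence.

\begin{lemma}\label{lem:count}
If the user holds at most $M$ different packets over a set of $n$ slots, then its ages in these slots sum to at least $\frac n2\left(1+\frac nM\right)$.
\end{lemma}

\begin{Proof}
A packet held in $\ell_i$ of these slots has distinct positive ages in them, so it contributes at least $\ell_i(\ell_i+1)/2$. We have $\sum_i\ell_i=n$, and $\sum_i\ell_i^2\geq n^2/M$ by the Cauchy--Schwarz inequality.
\end{Proof}

The policy $\hat\pi$ of \cite{bku} uses $T_1+1$ blocks of equal integer length $L=\frac{T}{T_1+1}$. For $k=1,\ldots,T_1$, it makes a direct update in slot $kL$ and a cache update in slot $kL+1$. The other cache updates are placed in arbitrary free slots. The following is \cite[Theorem~1]{bku}.

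\begin{theorem}\label{thm:upper}
The competitive ratio of $\hat\pi$ satisfies
\begin{align}\label{eq:upper}
c^{\hat\pi}\leq\left(\frac{1+T_1+T}{1+T_2+T_1+T}\right)\left(1+\frac{T_2}{T_1+1}\right).
\end{align}
\end{theorem}

\begin{Proof}
For $0\leq k\leq T_1$, the user holds packet $kL$ in slot $kL+1$, and from that slot on, the cache has no older packet to forward. Hence $v(kL+j)\leq j$ for $1\leq j\leq L$, and $A^{\hat\pi,\sigma}\leq\frac12\big(1+\frac{T}{T_1+1}\big)$ for every $\sigma$. Any schedule involves at most $T_1+T_2+1$ packets, so $A^{o,\sigma}\geq\frac12\big(1+\frac{T}{T_1+T_2+1}\big)$ by Lemma~\ref{lem:count}. The quotient of these two bounds is (\ref{eq:upper}).
\end{Proof}

We now turn to the universal lower bound. As in \cite{bku}, let
\begin{align}\label{eq:x}
x=\frac{T-T_1}{T_2+1}
\end{align}
be an integer, and put $P=x+1\geq2$. The adversary draws $\theta$ uniformly from $\{0,\ldots,P-1\}$ and uses the sequence $\sigma_\theta$ whose forwarding slots are the $t\equiv\theta\pmod P$. Thus, any $j\leq P$ consecutive slots contain a forwarding slot with probability $j/P$. We bound the online age and the offline age under these sequences in turn.

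\subsection{Average Age for an Arbitrary Policy}

\begin{lemma}\label{lem:online}
Every policy $\pi$ without feedback satisfies $\mathbb{E}_\theta[S^{\pi,\sigma_\theta}]\geq X$, where
\begin{align}
X=PT-\frac{P^2-1}{6}(2T_1+T_2)-\frac{P(P-1)}{2}.
\end{align}
\end{lemma}

\begin{Proof}
The schedule is independent of $\theta$, so we may fix it. For $1\leq j<P$, let $n_j$ be the number of slots in which the age is $j$. Equivalently, $n_j$ is the number of packets $s$ that the user holds in slot $s+j$.

If packet $s$ is sent to the cache, this requires a forwarding slot among $s,\ldots,s+j-1$. If it is sent directly, this requires that there be no forwarding slot among $s+1,\ldots,s+j-1$, because a forwarding slot displaces the packet and the cache has no copy of it. Counting packet $0$ separately, we get
\begin{align}\label{eq:nj}
\mathbb{E}_\theta[n_j]\leq1+T_2\,\frac{j}{P}+T_1\,\frac{P+1-j}{P}.
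\end{align}
Comparing the age in each slot with $P$ gives
\begin{align}\label{eq:deficit}
\sum_{t=1}^{T}v(t)\geq PT-\sum_{j=1}^{P-1}(P-j)\,n_j.
\end{align}
Take expectations and insert (\ref{eq:nj}). The sums of $P-j$, of $(P-j)j$ and of $(P-j)(P+1-j)$ over $1\leq j<P$ are $\frac{P(P-1)}2$, $\frac{P(P^2-1)}6$ and $\frac{P(P^2-1)}3$, respectively, which yields $X$.
\end{Proof}

\subsection{Average Age for an Offline Policy}
A source that knows $\theta$ can update the cache in the forwarding slots and update the user halfway between them.

\begin{lemma}\label{lem:offline}
For every $\theta$, we have $S^{o,\sigma_\theta}\leq Y$, where
\begin{align}
Y=\frac{P+1}{2}\,T-\frac{P^2-1}{4}\,T_1+P(P-1).
\end{align}
\end{lemma}

\begin{Proof}
Let $f_0<\cdots<f_k$ be the elements of $\{0,\ldots,T\}$ that are congruent to $\theta$ modulo $P$. Since $T+1=x(T_2+1)+(T_1+1)$ lies between $P(T_1+1)$ and $P(T_2+1)$, we have $T_1\leq k\leq T_2$.

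First, make a cache update in every forwarding slot. The ages then form runs $1,2,\ldots,\ell$ with $\ell\leq P$, so their sum is at most $\frac{P+1}2T$. Next, add a direct update in slot $f_i+\lfloor P/2\rfloor$ for $0\leq i<T_1$. Each one lowers $\lceil P/2\rceil$ ages by $\lfloor P/2\rfloor$, and so saves at least $\frac{P^2-1}4$. Finally, delete the cache update in slot $f_k$. This raises at most $P-1$ ages by $P$ each. The resulting schedule has at most $k\leq T_2$ cache updates, and has one between any two direct updates.\footnote{The rule on direct updates is worded more strictly in \cite[Lemma~1]{bku}, where two cache updates must separate them. For $T_2\geq2T_1$ and $P\geq3$, this can be met with the same bound $Y$ (for $P=2$, Theorem~\ref{thm:lower} is trivial). Skip a period between direct updates as long as spare periods remain. Separate each remaining adjacent pair by an extra cache update just before the forwarding slot between them. The extra packets are never forwarded, and at most $\max\{k,2T_1-1\}\leq T_2$ cache updates are used.}
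\end{Proof}

\subsection{Lower Bound on the Competitive Ratio}

\begin{theorem}\label{thm:lower}
Let $x$ in (\ref{eq:x}) be an integer and let $T_1\geq48$. Every randomized policy $\pi$ without feedback satisfies
\begin{align}\label{eq:lower}
c^{\pi}\geq\frac53-\frac{2}{x+2}.
\end{align}
\end{theorem}

\begin{Proof}
Averaging $S^{\pi,\sigma_\theta}\leq c^\pi S^{o,\sigma_\theta}$ over $\theta$ and using Lemmas~\ref{lem:online} and~\ref{lem:offline} gives $c^\pi\geq X/Y$. The right hand side of (\ref{eq:lower}) is $\gamma=\frac{5P-1}{3(P+1)}$. Since $T-(P-1)T_2=T_1+P-1$,
\begin{align}
12(X-\gamma Y)
={}&2(P+1)\big(T-(P-1)T_2\big)\nonumber\\
&+(P-1)(P-5)T_1\nonumber\\
&-(6+12\gamma)P(P-1)\\
={}&(P^2-4P+7)T_1+2(P^2-1)\nonumber\\
&-(6+12\gamma)P(P-1).\label{eq:gap}
\end{align}
We have $P^2-4P+7\geq\frac12P(P-1)$, because $P^2-7P+14>0$. The first two terms of (\ref{eq:gap}) therefore sum to at least $26P(P-1)$, while $6+12\gamma<26$. Hence $X\geq\gamma Y$.
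\end{Proof}

This completes the proof of the lower bound. We now check that it contains the bound of \cite[Sections~III-A and III-B]{bku}. That bound is stated for large $T_1$, with integers $x$ and $m=T_2/T_1$, which are called $x_2$ and $x_3$ there. With $r=2^{-x}$ and $g=1+r+\cdots+r^{m-1}$, it reads $c^\pi\geq N/D$, where
\begin{align}
N&=\frac{mx(x+3)}{2}+1-(x-1+r)g,\\
D&=m\Big(\frac{x(x+1)}{2}+2-2r\Big)+1\nonumber\\
&\qquad-\big(x-2+(x+2)r\big)g.
\end{align}

\begin{corollary}\label{cor:old}
For all positive integers $x$ and $m$, we have $N/D\leq\frac54$ and $N/D\leq\frac53-\frac2{x+2}$, the latter strictly if $x\geq2$. Thus, for $T_1\geq48$, every randomized policy $\pi$ without feedback satisfies $c^\pi\geq N/D$.
\end{corollary}

\begin{Proof}
We have $N-D=m(x-2+2r)-(1-(x+1)r)g$, and $(x+1)r\leq1$. Dropping the last term of $N-D$ and using $g\leq m$ in $D$ gives
\begin{align}
\frac ND\leq1+\frac{x-2+2r}{\frac12x(x-1)+4-(x+4)r}.
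\end{align}
The right hand side is $1$ for $x=1$, and $\frac87<\frac76$ for $x=2$. For $x\geq3$, we have $2r\leq\frac14$ and $(x+4)r<1$, so the fraction is at most $\frac{4x-7}{2(x^2-x+6)}$. This is at most $\frac14$, since $(x-4)(x-5)\geq0$ for integer $x$. Finally, $\frac54<\frac{19}{15}\leq\frac53-\frac2{x+2}$ for $x\geq3$.
\end{Proof}

\subsection{Extension to a Source With Feedback}\label{sec:feedback}
The results above do not depend on this subsection. A source that observes the adversary can learn $\theta$, so Lemma~\ref{lem:online} does not apply to it. However, in the regime $1\ll T_1\ll T_2$ that motivates \cite{bku}, two adversarial sequences are enough to exceed $\frac54$, and hence $N/D$.

\begin{theorem}\label{thm:feedback}
Let the action of the source in slot $t$ depend on $\sigma(1),\ldots,\sigma(t)$. As $T_1\to\infty$ and $T_2/T_1\to\infty$, every randomized policy $\pi$ satisfies $c^\pi\geq\frac43-o(1)$, uniformly in $\pi$ and in $T>T_1+T_2$.
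\end{theorem}

\begin{Proof}
Put $h=\lfloor T/2\rfloor$ and $B=T^2/T_1$, so that $T=o(B)$. Let $\sigma'$ consist of $T$ zeros, and let $\sigma''$ consist of $h$ zeros followed by ones. Fix the random choices of $\pi$. It makes the same number $d$ of direct updates in slots $1,\ldots,h$ under both sequences, and the user holds at most $d+1$ packets in these slots. Under $\sigma'$, the user holds at most $T_1-d+1$ packets in the next $h$ slots. By Lemma~\ref{lem:count} and the Cauchy--Schwarz inequality,
\begin{align}
S^{\pi,\sigma'}+8S^{\pi,\sigma''}
&\geq\frac{h^2}{2}\Big(\frac{9}{d+1}+\frac{1}{T_1-d+1}\Big)\nonumber\\
&\geq\frac{8h^2}{T_1+2}=(2-o(1))B.\label{eq:two}
\end{align}
The last bound does not involve $d$, so it also holds in expectation.

Offline, let $n\in\{T,h\}$ be the number of zeros. Make direct updates in the slots $\lceil in/T_1\rceil$ for $1\leq i\leq T_1$, with one cache update between consecutive ones. The first $n$ ages then sum to at most $\frac{n^2}{2T_1}+n$. Under $\sigma''$, also update the cache every $q=\lceil T/(T_2-T_1)\rceil$ slots, starting in slot $h+1$. This takes at most $T_2-T_1$ further updates, and the remaining ages sum to at most $qT=o(B)$. Hence
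\begin{align}
S^{o,\sigma'}+8S^{o,\sigma''}\leq\Big(\frac12+8\cdot\frac18+o(1)\Big)B.
\end{align}
Dividing (\ref{eq:two}) by this bound gives the claim.
\end{Proof}

\section{Conclusion}
We gave self-contained proofs of the two competitive ratio bounds of \cite{bku}. The upper bound follows from a slot by slot estimate and a count of packets. The lower bound follows from the count (\ref{eq:nj}) under a periodic adversary, which makes the exchange lemmas and the age recursions unnecessary. For a source without feedback, integer $x$ and $T_1\geq48$, it replaces a bound that never exceeds $\frac54$ with $\frac53-\frac2{x+2}$. With causal feedback, we obtained $\frac43-o(1)$ for large $T_1$ and $T_2/T_1$. The upper bound grows linearly in $T_2/T_1$, so a gap remains, and we do not claim that any of these bounds is the optimal competitive ratio.

\end{document}
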